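\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx}
\usepackage[margin=1in]{geometry}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\psihat}{\widehat\psi}
\newcommand{\se}{\widehat{\mathrm{se}}}
\newcommand{\Gr}{\overline G}

\title{Exact Data-Poisoning Audits for Confidence Intervals of Causal Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Records appended to a pooled study change the standard error of a treatment effect as well as its estimate. For augmented inverse-probability weighting with fixed nuisance fits, Kim (2026) showed that a greedy scan finds the worst-case movement of the estimate, and audited confidence intervals by freezing the standard error. We extend that theorem to the Wald limits themselves, with the standard error recomputed. The worst attack may now contain decoys: records that push the estimate the wrong way in order to inflate its variance. For a critical value $z>1$ and any matroid of feasible attacks, we prove that some optimal attack within a budget consists of fewer than $(z+1/z)^2/4$ decoys completed by a greedy scan. The bound is sharp. At the 95\% level one decoy suffices, and under nested source capacities the whole audit curve takes near-linear time. At higher levels we give an exact algorithm whose exponent grows like $z^2/8$, and a reduction showing that any smaller exponent would improve on meet-in-the-middle search for fixed-size subset sum. The same structure yields an exactly computable interval that retains coverage under every feasible attack.
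\end{abstract}

\noindent\textbf{Keywords:} causal inference; data poisoning; Wald interval; matroid; exact audit.

\section{Introduction}

Decisions based on an observational study usually turn on a confidence interval. When the study pools records from several sources, a contributor who wants to change the decision can move the center of the interval, widen it, or do both. An audit of the decision has to account for all three possibilities.

\citet{kim} introduced a data-poisoning audit for the augmented inverse-probability-weighted (AIPW) estimator. An adversary appends records from a finite catalog, subject to nested limits on profiles, contributors and sites. Theorem~1 of that paper shows that, when the nuisance fits are fixed, one greedy scan gives the exact worst-case movement of the point estimate at every budget. For intervals, the paper holds the standard error at its clean value. It lists this restriction, and the absence of coverage under poisoning, among its limitations.

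The restriction can change the answer by an order of magnitude. Suppose that 100 reference records have AIPW scores 0 and 2 in equal numbers. The estimate is 1 and the 95\% interval is about $[0.80,1.20]$. The catalog has 100 candidates with score $-1$ and 100 with score $100$, as a large inverse weight can produce. How many records are needed to bring the lower limit to zero?
\begin{center}
\begin{tabular}{lr}
\toprule
Calculation & Records needed\\
\midrule
Greedy scan, standard error frozen & 68\\
Greedy scan, standard error recomputed & 69\\
Exact answer & 6\\
\bottomrule
\end{tabular}
\end{center}
The optimal attack uses five records with score $-1$ and one with score $100$. The last record raises the estimate, but it raises the margin of error by more. We call such a record a \emph{decoy}. Appendix~\ref{app:example} verifies the three numbers.

Recomputing the standard error destroys the additivity on which the greedy argument rests. We show that the damage is limited by the confidence level alone. This paper makes three contributions. First, we prove that an optimal attack is a greedy completion of a few decoys, and we determine the largest number needed at every critical value $z$. The case $z=0$ is Theorem~1 of \citet{kim}. Second, we give exact algorithms and corresponding hardness results. At the 95\% level, our algorithm has the running time of the original scan up to logarithmic factors. Third, we compute an interval whose coverage holds uniformly over feasible attacks, and we carry the original refit bound over to interval limits.

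\subsection{Relationship to existing work}

The closest exact results concern point estimates. Besides \citet{kim}, \citet{kk1,kk2} solve worst-case deletion for a regression slope with fixed adjustments. \citet{moitra} and \citet{rubinstein} certify the stability of refitted least-squares coefficients, and \citet{sosnin} certify poisoning of training algorithms by mixed-integer programming. \citet{broderick} study changes in significance, including the change in the standard error, through a first-order approximation.

Extremal test statistics have been studied in other settings. \citet{morucci} and \citet{islam} optimize a $z$-statistic over matchings, using integer programs and greedy procedures. For interval-valued data, finding the range of the $t$-ratio is NP-hard \citep{lo,cerny}. In that problem the critical value is not fixed in advance. Our results show that fixing it makes the problem tractable over any matroid.

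It is classical that one outlier can force a $t$-test to accept; see \citet{ylvisaker} on the resistance of tests. We also use the self-normalized form of the $t$-statistic \citep{efron}, matroid exchange properties \citep{brualdi,edmonds}, meet-in-the-middle search \citep{horowitz}, and the random-order reduction of optimization to decision used by \citet{chan}. To our knowledge, the sharp decoy bounds and the resulting complexity statements are new.

\begin{table}[ht]
\centering\small
\caption{Comparison with the nearest results.}
\begin{tabularx}{\textwidth}{lXX}
\toprule
Work & Target & Guarantee\\
\midrule
\citet{broderick} & Estimate or interval limit, with refitting & First-order approximation\\
\citet{kk1,kk2} & Slope, fixed adjustments & Exact, for a deletion budget\\
\citet{kim}, Theorem 1 & AIPW estimate, fixed fits & Exact, for nested capacities\\
This paper & AIPW Wald limits, fixed fits, standard error recomputed & Exact, for any matroid; near-linear time at 95\% for nested capacities\\
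\bottomrule
\end{tabularx}
\end{table}

\section{Methods}

\subsection{Audited pipeline}

A record is $O=(X,A,Y)$, with covariates $X$, binary treatment $A$ and outcome $Y$. Given a fitted propensity $\widehat e$ and fitted outcome regressions $\widehat\mu_0,\widehat\mu_1$, its score is
\[
\varphi(O)=\widehat\mu_1(X)-\widehat\mu_0(X)
+\frac{A\{Y-\widehat\mu_1(X)\}}{\widehat e(X)}
-\frac{(1-A)\{Y-\widehat\mu_0(X)\}}{1-\widehat e(X)}.
\]
The estimate $\psihat$ is the mean score of $n\ge2$ reference records. As in Theorem~1 of \citet{kim}, the fits stay fixed when records are appended. We treat the scores as arbitrary real numbers, so the fits may come from any learner and the weights may be capped.

After a set $I$ of $k$ records is appended, there are $N=n+k$ scores. Let $\psihat^I$ be their mean, and put
\[
\se^I=\Big\{\frac1{N(N-1)}\sum_{i=1}^N(\varphi_i-\psihat^I)^2\Big\}^{1/2}.
\]
The pipeline reports $\psihat^I\pm z\,\se^I$ for a fixed critical value $z\ge0$.

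\subsection{Catalog, capacities and scans}

The adversary chooses $I$ from a catalog of $J$ candidates. Under \emph{nested capacities}, $I$ is feasible if $|I\cap L|\le c_L$ for every group $L$ in a given family. Here the $c_L$ are integers, and any two groups are disjoint or nested. Let $H\ge1$ bound the number of groups containing a candidate.

These feasible sets form a matroid: subsets of feasible sets are feasible, and a feasible set can be enlarged by some element of any larger feasible set. Unless nested capacities are specified, we allow any matroid. The budget $m$ is at most the size of a largest feasible set.

Fix a direction $s\in\{-1,+1\}$. The \emph{gain} of a reference or candidate record is $d_i=s(\varphi_i-\psihat)$. Order the candidates by nonincreasing gain, breaking ties once and for all. The words \emph{earlier} and \emph{later} refer to this order.

For a feasible set $F$ with $|F|\le k$, define $G_k(F)$ by the following scan. Start from $F$, visit the other candidates in order, and accept each one that preserves feasibility until the set has $k$ members. Define $\Gr_k(F)$ in the same way, using the reverse order. The sets $G_k=G_k(\varnothing)$ and $\Gr_k=\Gr_k(\varnothing)$ are the optimal attacks of \citet{kim} in directions $s$ and $-s$.

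\subsection{Exact audit with a recomputed standard error}

The signed distance from the reference estimate to the new interval limit on side $s$ is
\[
T(I)=s(\psihat^I-\psihat)+z\,\se^I.
\]
Maximizing over feasible sets, define
\[
B_s^z(k)=\max_{|I|=k}T(I),\qquad A_s^z(m)=\max_{|I|\le m}T(I).
\]
Every interval attainable within budget $m$ lies in $[\psihat-A^z_{-1}(m),\,\psihat+A^z_{+1}(m)]$, and both ends are attained. In particular, a significantly positive finding can be made nonsignificant or negative exactly when $A^z_{-1}(m)\ge\psihat$.

Two integers govern these maxima. For $z\le1$, set $r=\rho=0$. For $z>1$, set
\[
r=\max\{q\in\mathbb N:\sqrt q<z\},\qquad
\rho=\max\{q\in\mathbb N:\sqrt q+\sqrt{q-1}<z\}.
\]
These are the largest integers strictly below $z^2$ and $(z+1/z)^2/4$, respectively.

\begin{theorem}\label{thm:main}
Let the feasible sets form a matroid, and let $z\ge0$.
\begin{enumerate}
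\item[(a)] For every $k\le m$,
\[
B_s^z(k)=\max\{T(G_k(D)):D\subseteq\Gr_k,\ |D|\le r\}.
\]
Moreover, $G_k(D)\subseteq G_k\cup D$, so some optimal set is within $r$ exchanges of $G_k$.
\item[(b)] If $n\ge z^2$, then
\[
A_s^z(m)=\max\{T(G_k(D)):D\subseteq\Gr_m,\ |D|\le\rho,\ |D|\le k\le m\}.
\]
\item[(c)] For every $z>1$, neither $r$ in (a) nor $\rho$ in (b) can be reduced. This holds even without capacities, and even if $D$ may be drawn from the whole catalog.
\end{enumerate}
\end{theorem}

For $z\le1$, the theorem says that the plain greedy scan remains exact. For $z=1.96$ we have $\rho=1$, and the audit is simple. Run the two original scans. Then, for each $y\in\Gr_m$, rescan $G_m$ starting from $\{y\}$, and evaluate $T$ on every prefix. Together with the prefixes of $G_m$, these sets contain an optimal attack for every budget up to $m$. In general $O(m^\rho)$ such scans suffice, whatever the size of the catalog or the magnitude of the scores.

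The idea of the proof is that a record helps as a decoy only if it accounts for a fixed share of the total sum of squares. Only a few records can do so at once. The details are in Appendix~\ref{app:main}.

An adversary who wants to create significance maximizes $s(\psihat^I-\psihat)-z\,\se^I$ instead. That problem is solved by a standard parametric argument, which we record in Appendix~\ref{app:inner}. Both limits can therefore be audited exactly in both directions.

\subsection{Cost of the exact audit}

Under nested capacities the enumeration can be made faster. We count arithmetic operations and comparisons, treat $z$ as a constant, and let $\widetilde O$ hide logarithmic factors. Write $C_{\rm scan}=O(n+J\log J+JH)$ for the cost of the original audit. The algorithms below are randomized, but their output is always exact.

\begin{theorem}\label{thm:fast}
Suppose that the capacities are nested.
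\begin{enumerate}
\item[(a)] If $z\le1+\sqrt2$ and $n\ge z^2$, then all of $A_s^z(0),\dots,A_s^z(m)$ can be computed in expected time $C_{\rm scan}+\widetilde O(mH)$.
\item[(b)] For rational $z>1$ and any given $k\le m$, the value $B_s^z(k)$ and a set attaining it can be computed in expected time
\[
C_{\rm scan}+\widetilde O\big(H^{O(1)}k^{\lceil\rho/2\rceil}\big).
\]
\end{enumerate}
\end{theorem}

The dependence on $\rho$ reflects the problem itself. The $q$-SUM problem asks whether some $q$ entries of a list of $k$ integers sum to zero. Meet-in-the-middle search solves it in time $\widetilde O(k^{\lceil q/2\rceil})$.

\begin{theorem}\label{thm:hard}
Fix a rational $z$, and consider the question whether some feasible attack makes the lower limit negative.
\begin{enumerate}
\item[(a)] If $z>1$, then $\rho$-SUM on $k$ integers of polynomial magnitude reduces in time $O(k)$ to this question, with $n=k$, $J=2k$, $H=1$ and integer scores of polynomial magnitude. The budget may be exactly $k$ or at most $k$.
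\item[(b)] If $z>0$ and the capacities come from two crossed partitions of the catalog, the question is NP-hard for attacks of a prescribed size.
\end{enumerate}
\end{theorem}

By part (a), any improvement of the exponent in Theorem~\ref{thm:fast}(b) gives the same improvement for $\rho$-SUM. Under the exponential time hypothesis, $q$-SUM on $O(q\log k)$-bit integers cannot be solved in time $k^{o(q)}$ \citep{patrascu}. Under that hypothesis, the exponent of the audit therefore cannot be $o(z^2)$.

Part (b) shows that the matroid assumption cannot simply be dropped. At $z=0$ the same problem is a weighted bipartite matching problem with capacities, and is solvable in polynomial time. Appendices~\ref{app:fast} and~\ref{app:hard} contain the proofs.

\subsection{Coverage under poisoning}

Now suppose that the observed sample may already be poisoned. The candidates are the observed records that could have been appended. An unknown feasible set of at most $m$ of them was appended, and the sample has at least $m+2$ records. Assume that the attack did not affect the nuisance fits, for instance because they were trained on protected data.

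Let $\mathcal W_m$ be the smallest interval that contains the Wald interval left by every feasible deletion of at most $m$ candidates. Taking such a union is a standard way to preserve coverage. What is new is that it can be computed exactly.

\begin{corollary}\label{cor:cover}
For every feasible attack, including one chosen after seeing the clean data, $\mathcal W_m$ contains the clean Wald interval. Its coverage is therefore at least that of the clean interval. Its endpoints can be computed exactly with $O((m+r)^r)$ greedy scans.
\end{corollary}

\subsection{A bound under nuisance refitting}

\begin{corollary}\label{cor:refit}
Suppose that, for every feasible $k$-set $I$, refitting the nuisance models changes each score by at most $\Delta_k$. Then the refitted estimate and its recomputed standard error satisfy
\[
s(\psihat^I_{\rm refit}-\psihat)+z\,\se^I_{\rm refit}
\le B_s^z(k)+\Delta_k\sqrt{1+\frac{z^2}{n+k-1}}.
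\]
\end{corollary}

The proof of Theorem~2 in \citet{kim} verifies this hypothesis with $\Delta_k=kL_\varphi B_U/\{(n+k)\lambda\}$. There the nuisance objective is $\lambda$-strongly convex, the capped score is $L_\varphi$-Lipschitz in the parameters, and $B_U$ bounds the candidates' estimating functions at the reference fit. At $z=0$, Corollary~\ref{cor:refit} is that theorem. Both corollaries are proved in Appendix~\ref{app:cor}.

\section{Results}

\subsection{Usual confidence levels need few decoys}

Table~\ref{tab:levels} evaluates the bounds. One decoy suffices up to $z=1+\sqrt2$, a two-sided level of about 98.4\%. For hierarchies of bounded depth, a prescribed attack size can be audited in near-linear time for every rational $z<\sqrt2+\sqrt3$, a level of about 99.83\%. Just above that value, the audit contains 3-SUM.

\begin{table}[ht]
\centering
\caption{Sharp numbers of decoys, and the exponent in Theorem~\ref{thm:fast}(b).}\label{tab:levels}
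\begin{tabular}{lrrrr}
\toprule
Level & $z$ & Exactly $k$ records ($r$) & At most $m$ records ($\rho$) & Exponent\\
\midrule
90\% & 1.645 & 2 & 1 & 1\\
95\% & 1.960 & 3 & 1 & 1\\
99\% & 2.576 & 6 & 2 & 1\\
99.9\% & 3.291 & 10 & 3 & 2\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Effective small attacks must inflate the standard error}

If $k$ records move the estimate by $\Delta$, the sum of squares between the reference and appended records is $nN\Delta^2/k$. Hence
\[
\se^I\ge|\Delta|\sqrt{\frac{n}{k(N-1)}}.
\]
Under moderate overlap, \citet{kim} reports a fixed-pipeline movement of 0.569 with $n=1500$ and a 0.5\% budget, so that $k\le8$. A movement of that size forces $\se^I\ge0.20$. The clean root mean squared error reported for that overlap is 0.059. Freezing the standard error is thus a substantial approximation in the original experiments too.

\subsection{Scope and limitations}

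The exact results keep the nuisance fits fixed. Corollary~\ref{cor:refit} allows refitting, but it inherits the conservatism of the original bound. The standard error is the usual record-level one; cluster-robust standard errors are not covered. For $\rho\ge2$, Theorem~\ref{thm:fast}(b) treats one attack size, and the whole curve costs an extra factor $m$. All guarantees depend on the declared catalog and capacities. We report no new simulations.

\section{Conclusion}

Exact poisoning audits extend from a causal estimate to its confidence interval. The two greedy scans that bound the estimate already contain every record needed for an optimal attack on significance, and the confidence level limits how the two scans can be mixed. At the 95\% level, it is enough to try each single decoy.

\newpage
\appendix
\section*{Supplementary Materials}
\numberwithin{equation}{section}

\section{Proofs of the Main Results}

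\subsection{Three lemmas}

Write $I-e+f$ for $(I\setminus\{e\})\cup\{f\}$. We say that $e\in I$ \emph{can be exchanged} for $f\notin I$ if this set is feasible. The first lemma collects standard properties of the greedy algorithm.

\begin{lemma}\label{lem:scan}
The following statements hold, as do their analogues for the reverse order.
\begin{enumerate}
\item[(a)] If $F\subseteq F'$ are feasible and $|F'|\le k$, then $G_k(F')\setminus F'\subseteq G_k(F)$.
\item[(b)] Let $I$ be a feasible $k$-set and $F\subseteq I$. If no member of $I\setminus F$ can be exchanged for an earlier candidate, then $I=G_k(F)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Work in the matroid truncated to rank $k$. The scan from $F$ accepts $e\notin F$ exactly when $e$ is outside the span of $F$ together with the candidates earlier than $e$. This gives (a).

For (b), suppose that $e\in I\setminus F$ is not accepted. The span of $I-e$ contains $F$ but not $e$, so it omits some candidate $f$ earlier than $e$. Then $I-e+f$ is feasible, a contradiction. Thus $I\subseteq G_k(F)$, and both sets have size $k$.
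\end{proof}

For a threshold $c$, put $u_i=c-d_i$. These values are nondecreasing along the candidate order. Let $S_1=\sum u_i$ and $S_2=\sum u_i^2$, where the sums run over the reference records and $I$. Define
\[
\kappa_N=z\sqrt{\frac{N}{N-1+z^2}},\qquad \Phi_c(I)=\kappa_N\sqrt{S_2}-S_1.
\]
For $N\ge2$, we have $\kappa_N\le1$ if $z\le1$, and $1<\kappa_N<z$ if $z>1$.

\begin{lemma}\label{lem:sign}
The quantities $T(I)-c$ and $\Phi_c(I)$ have the same sign.
\end{lemma}

\begin{proof}
We have $N\{T(I)-c\}=z\{(NS_2-S_1^2)/(N-1)\}^{1/2}-S_1$. If $S_1<0$, both quantities are positive. Otherwise, squaring shows that both have the sign of
\[
z^2(NS_2-S_1^2)-(N-1)S_1^2=(N-1+z^2)(\kappa_N^2S_2-S_1^2).\qedhere
\]
\end{proof}

Given $I$, take $c=T(I)$ and put $R=\sqrt{S_2}$. Then $S_1=\kappa_NR$ by Lemma~\ref{lem:sign}. The \emph{decoys} of $I$ are the members of
\[
D=\{j\in I:\kappa_Nu_j>R\}.
\]

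\begin{lemma}\label{lem:normal}
If $N=n+k\ge2$, then some maximizer $I$ of $T$ over feasible $k$-sets has the following properties:
\begin{enumerate}
\item[(i)] no member of $I\setminus D$ can be exchanged for an earlier candidate;
\item[(ii)] no member of $D$ can be exchanged for a later candidate;
\item[(iii)] $|D|\le r$.
\end{enumerate}
\end{lemma}

\begin{proof}
Start with any maximizer $I$, and write $c=T(I)$ and $\kappa=\kappa_N$. By Lemma~\ref{lem:sign}, $\Phi_c\le0$ on feasible $k$-sets, with equality exactly at the maximizers.

If $z\le1$, then $D$ is empty and $\Phi_c$ is nonincreasing in each $u_j$. An exchange for an earlier candidate thus preserves optimality. Repeat such exchanges until none remains.

Now let $z>1$, and fix $j\in I$. Put $a=R^2-u_j^2$ and $p(t)=\kappa\sqrt{a+t^2}-t$. Exchanging $j$ for $j'$ changes $\Phi_c$ by $p(u_{j'})-p(u_j)$. If $a>0$, then $p$ is strictly convex and $p'(u_j)=\kappa u_j/R-1$. Hence $p$ is strictly increasing on $[u_j,\infty)$ when $j\in D$, and strictly decreasing on $(-\infty,u_j]$ when $j\notin D$. If $a=0$, then $p(t)=\kappa|t|-t$, and $j\in D$ exactly when $u_j>0$. The same two conclusions hold.

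By optimality, any exchange violating (i) or (ii) is therefore between candidates of equal gain. Carry it out. This preserves $c$ and $R$, and the new member is a decoy exactly when the old one was. Under repeated exchanges, each of the $k$ positions in $I$ moves through the order in one direction only, so the process stops.

Finally, if $D$ is nonempty, then $|D|R^2/\kappa^2<\sum_{j\in D}u_j^2\le R^2$. So $|D|<\kappa^2<z^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}[Proof of (a)]
Take $I$ and $D$ from Lemma~\ref{lem:normal}. By (i) and Lemma~\ref{lem:scan}(b), $I=G_k(D)$. Likewise (ii) gives $I=\Gr_k(I\setminus D)$, so $D\subseteq\Gr_k$ by Lemma~\ref{lem:scan}(a). Every set in the stated maximum is a feasible $k$-set, so equality follows. The inclusion $G_k(D)\subseteq G_k\cup D$ is Lemma~\ref{lem:scan}(a) with $F=\varnothing$.
\end{proof}

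\begin{proof}[Proof of (b)]
For $z\le1$ this follows from (a), so let $z>1$. Choose $k\le m$ with $B_s^z(k)=A_s^z(m)$, and take $I$ and $D$ as in (a). Since $D\subseteq\Gr_k\subseteq\Gr_m$, it remains to show that $|D|\le\rho$. Assume that $D$ is nonempty, so that $N-1\ge n\ge z^2$.

Let $j\in D$ and $t=u_j/R\in(1/\kappa_N,1]$. The set $I-j$ is also within the budget, so $\Phi_c(I-j)\le0$. Dividing by $R$ and using $S_1=\kappa_NR$ gives
\begin{equation}\label{eq:drop}
h(t)\le\kappa_N,\qquad\text{where } h(t)=t+\kappa_{N-1}\sqrt{1-t^2}.
\end{equation}
Put $g=z^2-1$ and $t_0=2z/(z^2+1)$. We show that $h>\kappa_N$ at both $1/\kappa_N$ and $t_0$.

The inequality $h(1/\kappa_N)>\kappa_N$ is equivalent to $\kappa_{N-1}^2>\kappa_N^2-1$. It holds because
\begin{equation}\label{eq:kappa}
\kappa_N^2-\kappa_{N-1}^2=\frac{z^2}{N+g}\cdot\frac{g}{N-1+g}<1.
\end{equation}
For the second point, note that
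\[
N(z-\kappa_N)=\frac{zg}{1+g/N+\sqrt{1+g/N}}
\]
increases with $N$. Thus $z-\kappa_{N-1}\le\frac N{N-1}(z-\kappa_N)$. Since $\sqrt{1-t_0^2}=g/(g+2)$, we obtain
\[
(g+2)\{h(t_0)-\kappa_N\}=(g+2)(z-\kappa_N)-g(z-\kappa_{N-1})
\ge(z-\kappa_N)\Big(2-\frac g{N-1}\Big)>0.
\]

The function $h$ is concave, so \eqref{eq:drop} rules out $t\in(1/\kappa_N,t_0]$. Every decoy therefore has $u_j>t_0R$. Summing squares gives $|D|<t_0^{-2}=(z+1/z)^2/4$, that is, $|D|\le\rho$.
\end{proof}

\begin{proof}[Proof of (c)]
Let all reference scores be zero. If the appended gains are $-a_1,\dots,-a_k$, then
\[
nT(I)\longrightarrow z\Big(\sum a_j^2\Big)^{1/2}-\sum a_j\qquad(n\to\infty).
\]
For (b), take $m=\rho$, with $\rho$ candidates of gain $0$ and $\rho$ of gain $-1$. If $i$ of the latter are used, the limit is $z\sqrt i-i$. By the definition of $\rho$, this is strictly increasing on $\{0,\dots,\rho\}$.

For (a), take $k=r$, with $r$ candidates of gain $-1$ and $r$ of gain $-1-\varepsilon$. If $i$ of the latter are used, the limit is
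\[
z\sqrt r-r+i\varepsilon(z/\sqrt r-1)+O(\varepsilon^2).
\]
For small $\varepsilon>0$, this is strictly increasing on $\{0,\dots,r\}$.

In both cases, for large $n$, the only optimal set consists of all the candidates of lower gain. The scan adds only candidates of higher gain to $D$. Hence $D$ must be the entire optimal set.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fast}}\label{app:fast}

The value of $T$ depends only on $N$, the sum of the gains and the sum of their squares. A \emph{shift} is a pair $(\Delta_1,\Delta_2)$ to be added to these two sums.

\begin{lemma}\label{lem:query}
A list of $\ell$ shifts can be preprocessed in time $\widetilde O(\ell)$ so that the following query takes expected time polylogarithmic in $\ell$. Given $N$ and two base sums, such that each shifted pair of sums comes from a real sample of size $N$, find a shift that maximizes $T$.
\end{lemma}

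\begin{proof}
By Lemma~\ref{lem:sign}, $T>c$ exactly when $S_1<0$ or $\kappa_N^2S_2-S_1^2>0$. For a given query and $c$, both expressions are affine in the point $(\Delta_1,\Delta_2,\Delta_1^2)$. A linear function can be maximized over $\ell$ points of $\mathbb R^3$ in time $O(\log\ell)$, after $O(\ell\log\ell)$ preprocessing \citep{preparata,kirkpatrick}. Two such maximizations decide whether a list contains a shift with $T>c$.

Put the list in random order, build a balanced binary tree on it, and store this structure at each node. One descent of the tree then finds the first shift with $T>c$, if there is one. Start with the value of the first shift, and repeatedly pass to the first shift with a larger value. The $i$th shift is visited only if it strictly exceeds all its predecessors, which has probability at most $1/i$. The expected number of descents is $O(\log\ell)$.
\end{proof}

\begin{proof}[Proof of (a)]
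Here $\rho\le1$. By Theorem~\ref{thm:main}(b), it suffices to find, for each $k$, the best of $G_k$ and the sets $G_k(\{y\})$ with $y\in\Gr_m\setminus G_k$, and then to take running maxima over $k$.

For $k\ge1$, the set $G_k(\{y\})$ is $G_k+y$ with one member $x$ of $G_k$ removed. Call a group \emph{full} if $G_k$ attains its capacity. If no full group contains $y$, then $G_k(\{y\})=G_{k-1}+y$. Otherwise, $x$ is the latest member of $G_k\cap L$, where $L$ is the smallest full group containing $y$. A full group receives no further members as $k$ grows. So $x$ depends only on $L$, and $L$ changes at most $H$ times.

For each $y$, the relevant values of $k$ thus split into at most $H+1$ intervals, which can be read from the original scan. On each interval, $G_k(\{y\})$ is given by one fixed shift. It is either $(d_y,d_y^2)$ applied to the sums for $G_{k-1}$, or $(d_y-d_x,d_y^2-d_x^2)$ applied to the sums for $G_k$.

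Split each interval into $O(\log m)$ dyadic intervals. For each dyadic interval, preprocess its shifts of each of the two kinds by Lemma~\ref{lem:query}. The lists have total length $O(mH\log m)$, and each $k$ requires $O(\log m)$ queries.
\end{proof}

\begin{proof}[Proof of (b)]
Let $I$ and $D$ be as in Lemma~\ref{lem:normal}. The algorithm searches a family of feasible $k$-sets, and we show that this family contains $I$.

\emph{Step 1: reduction to $\rho$ exchanges.}
The number $\sqrt{\rho+1}+\sqrt\rho$ is irrational, so $z$ is strictly below it. Hence $t_1=(\rho+1)^{-1/2}$ is less than $t_0=2z/(z^2+1)$. The function
\[
f(t)=t-z\big(1-\sqrt{1-t^2}\big)
\]
is strictly concave and vanishes at $0$ and $t_0$. We can therefore choose $\varepsilon>0$, depending only on $z$, so that $f(t)>\varepsilon$ whenever $1/z\le t\le t_1$.

Let $X=G_k\setminus I$ and $Y=I\setminus G_k$. Then $Y\subseteq D$, so $|X|=|Y|\le r$. We evaluate $G_k$ directly, and so may assume that $Y$ is nonempty and $R>0$. By the bijective exchange theorem of \citet{brualdi}, there is a bijection $y\mapsto x$ from $Y$ to $X$ such that each $I-y+x$ is feasible. Optimality of $I$ gives
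\[
\kappa_N\sqrt{R^2-u_y^2+u_x^2}\le\kappa_NR-u_y+u_x.
\]
If $u_x\le\varepsilon R$, this and $\kappa_N<z$ imply $f(u_y/R)\le\varepsilon$. Since $y$ is a decoy, $u_y/R>1/z$, and therefore $u_y/R>t_1$. At most $\rho$ members of $I$ can satisfy this inequality.

Every other $x\in X$ has $u_x>\varepsilon R$. At most $\varepsilon^{-2}$ members of $I$ have this property, and hence at most $r+\varepsilon^{-2}$ members of $G_k$. They all lie in the set $E_0$ of the latest $\lceil r+\varepsilon^{-2}\rceil$ members of $G_k$, where $E_0=G_k$ if $k$ is smaller. Thus $|X\setminus E_0|\le\rho$.

Try each of the $O(1)$ possibilities for $X_0=X\cap E_0$, and compute $G'=\Gr_k(G_k\setminus X_0)$. By (ii) and Lemma~\ref{lem:scan}(b), $I=\Gr_k(G_k\setminus X)$. For the correct $X_0$, Lemma~\ref{lem:scan}(a) then shows that every candidate added in forming $G'$ belongs to $I$. Consequently $G'\setminus I\subseteq X\setminus X_0$, and $|G'\setminus I|\le\rho$.

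Both $G'$ and $I$ lie in $E=G_k\cup\Gr_k$, which has at most $2k$ members. Restrict the groups to $E$, add $E$ as a group of capacity $k$, and merge equal groups, keeping the smallest capacity.

\emph{Step 2: a short list of exchanges.}
A \emph{move} is a pair $(y,x)$ that adds $y\in E\setminus G'$ and removes $x\in G'$. It \emph{enters} a group $L$ if $y\in L$ and $x\notin L$. Its \emph{top} is the smallest group containing both $y$ and $x$. A set of moves is \emph{admissible} if no candidate occurs twice and at most $c_L-|G'\cap L|$ moves enter each group $L$. Applying an admissible set to $G'$ gives a feasible $k$-set.

The set $I$ arises in this way from at most $\rho$ moves. Indeed, process the groups in order of increasing size. In each group, pair unpaired members of $I\setminus G'$ with unpaired members of $G'\setminus I$ for as long as possible. Exactly $\max\{0,|I\cap L|-|G'\cap L|\}$ of the resulting moves enter $L$, so the moves are admissible.

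Call a move with top $L$ \emph{listed} if $x$ is among the latest $r+\rho$ members of $G'\cap L$. There are $O(Hk)$ listed moves. We claim that every move $(y,x)$ just constructed is listed.

Suppose that some $x'\in G'\cap L$ later than $x$ belongs to $I\setminus D$. A group entered by $(y,x')$ contains $y$ and is a proper subset of $L$, so it is also entered by $(y,x)$. Also, $x'$ occurs in no move. Replacing $(y,x)$ by $(y,x')$ thus preserves admissibility. Then $I-x'+x$ is feasible, contrary to (i). Hence every member of $G'\cap L$ later than $x$ lies in $D$ or in $(G'\setminus I)-x$. There are at most $r+\rho-1$ of these, which proves the claim.

\emph{Step 3: meeting in the middle.}
A \emph{half} is a nonempty admissible set of at most $b=\lceil\rho/2\rceil$ listed moves. Enumerate the $O((Hk)^b)$ halves, and evaluate $G'$ and each half directly. It remains to optimize over admissible sets of between 2 and $\rho$ listed moves.

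Arrange $E$ on a line so that every group is an interval, and build a balanced binary tree on the positions. At a node of this tree, call a half \emph{left} if its rightmost added candidate lies in the left child. Call it \emph{right} if its leftmost added candidate lies in the right child. Each half is left or right at $O(\log k)$ nodes. By ordering its moves according to their added candidates, any remaining admissible set splits into a left half and a right half at some node.

Fix a node. Let $\mathcal K$ be the chain of groups that contain the positions on both sides of the boundary between its children. Let $X^*$ be the union, over $L\in\mathcal K$, of the latest $r+\rho$ members of $G'\cap L$. The \emph{signature} of a half records, for each move $(y,x)$, the groups of $\mathcal K$ that it enters, and also $x$ if $x\in X^*$. The entered groups form an interval of the chain, and $|X^*|=O(H)$. So there are $H^{O(1)}$ signatures.

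The signatures determine whether the union of a left half and a right half is admissible:
\begin{itemize}
\item The added candidates are distinct, because they lie on opposite sides of the boundary.
\item A group entered by both halves contains positions on both sides, so it belongs to $\mathcal K$.
\item If moves in the two halves remove the same $x$, their tops both contain $x$ and are nested. The larger top contains both added candidates, so it belongs to $\mathcal K$. The move with that top is listed, and hence $x\in X^*$.
\end{itemize}
For each signature, preprocess the shifts of the right halves by Lemma~\ref{lem:query}. Apply each left half to $G'$, and query the list of every compatible signature. Only feasible sets are evaluated, and $I$ is among the sets searched. The total expected time over all nodes is $\widetilde O(H^{O(1)}k^b)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hard}}\label{app:hard}

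Take $s=-1$ and $c=\psihat$, so that $u_i$ is the score of record $i$. When $S_1>0$, Lemma~\ref{lem:sign} says that the lower limit is negative exactly when
\[
F=\kappa_N^2S_2-S_1^2>0.
\]
We specify scores directly. Any scores can be realized with the fixed fits $\widehat e=1/2$ and $\widehat\mu_0=\widehat\mu_1=0$. Also, there are $n$ reference scores with sum $\alpha$ and sum of squares $\beta$ whenever $\alpha^2\le n\beta$: take equal scores, and move two of them in opposite directions.

\begin{proof}[Proof of (a)]
Let $a_1,\dots,a_k$ be integers in $[-W,W]$, where $W\ge1$ is an integer. We may assume that $k$ is large in terms of $z$. Put $n=k$, $\kappa=\kappa_{2k}$ and $\delta=1/(k^5W)$.

Since $2z\sqrt\rho<z^2+1$, we can fix a rational $\Sigma$ with
\[
\max\Big\{z\sqrt\rho,\ \frac{z^2-1}2\Big\}<\Sigma<\frac{z^2+1}2.
\]
Then $\Sigma>\rho$. Because $\kappa\to z$, there is $\gamma>0$, depending only on $z$, such that
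\[
|\kappa^2-2\Sigma|\le1-\gamma,\qquad \Sigma^2/\kappa^2-\rho\ge\gamma.
\]

Create $k$ disjoint groups of capacity one. Group $j$ has two candidates, whose scores $v_j$ and $w_j$ are determined by
\[
w_j-v_j=1+\delta a_j,\qquad w_j^2-v_j^2=1+2\Sigma\delta a_j/\kappa^2.
\]
These equations give $v_j=O(k^{-5})$ and $w_j=1+O(k^{-5})$. Choose reference scores with sum and sum of squares
\[
\Sigma-\rho-\sum_jv_j\qquad\text{and}\qquad
\frac{\Sigma^2+\delta^2/2}{\kappa^2}-\rho-\sum_jv_j^2.
\]
The first number is bounded and the second is at least $\gamma/2$, so such scores exist for large $k$. Every attack has $S_1\ge\Sigma-\rho-o(1)>0$.

Consider an attack of size $k$. Let $Z$ be the set of groups in which it uses $w_j$, and write $|Z|=\rho+e$ and $\sigma=\sum_{j\in Z}a_j$. Then
\[
S_1=\Sigma+e+\delta\sigma,\qquad
\kappa^2S_2=\Sigma^2+\kappa^2e+2\Sigma\delta\sigma+\delta^2/2,
\]
and therefore
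\[
F=(\kappa^2-2\Sigma)e-(e+\delta\sigma)^2+\delta^2/2.
\]
If $e\ne0$, then $F\le-\gamma|e|+2|e|k^{-4}+\delta^2/2\le-\gamma/2$. If $e=0$, then $F=\delta^2(1/2-\sigma^2)$. Thus $F=\delta^2/2$ when $Z$ solves the $\rho$-SUM instance, and $F\le-\delta^2/2$ otherwise.

Next consider a smaller attack, and compare it with its completion by the scores $v_j$ of the unused groups. The two values of $S_1^2$ differ by $O(k^{-3})$, as do the two values of $S_2$. By \eqref{eq:kappa}, the smaller attack has $\kappa_N^2\le\kappa^2-\Omega(k^{-2})$. Since $S_2\ge\gamma/2$, it has
\[
F\le\delta^2/2+O(k^{-3})-\Omega(k^{-2})\le-\delta^2/2.
\]

Finally, round every score to a multiple of $\delta^3$. This changes $F$ by $O(k^2\delta^3)=o(\delta^2)$, so it preserves the signs of $F$ and $S_1$. Multiplying by $\delta^{-3}$ gives integer scores of polynomial magnitude. The construction uses $O(k)$ arithmetic operations and one square root to $O(\log k)$ bits.
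\end{proof}

\begin{proof}[Proof of (b)]
We reduce from Subset Sum, with positive integers $a_1,\dots,a_p$ and target $b$, all at most $W$. Assume that $p$ is large, and put $n=p$, $k=2p$, $\kappa=\kappa_{3p}$ and $\delta=1/(p^5W)$.

For each $j$, create a $2\times2$ array of candidates, with capacity one on each row and each column. The rows form one partition of the catalog and the columns form the other. An attack of size $k$ takes one of the two diagonals of every array.

Give one diagonal of array $j$ the scores $0,0$. Give the other two scores with sum $\delta a_j$ and sum of squares $2\delta a_j/\kappa^2$. Give the reference scores sum $1-\delta b$ and sum of squares $(1-2\delta b+\delta^2/2)/\kappa^2$. All these scores exist for large $p$.

If the nonzero diagonals are chosen on the set $Z$, and $\sigma=\sum_{j\in Z}a_j-b$, then $S_1=1+\delta\sigma>0$ and $F=\delta^2(1/2-\sigma^2)$. So the lower limit can be made negative exactly when the instance has a solution. Rounding as in (a) gives scores of polynomial bit length.
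\end{proof}

\subsection{Proofs of the corollaries}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:cover}]
Deleting the appended records is feasible and recovers the clean interval. This proves containment.

For the computation, fix a direction and a deletion size $k\le m$. The complements of the feasible $k$-sets are the bases of a matroid, namely the dual of the truncation to rank $k$. Apply Lemma~\ref{lem:normal} to this matroid, with the noncandidates as reference records and with gains $s\varphi_i$. Its proof needs only that at least two records remain, and does not use the centering of the gains.

We obtain an optimal retained set with at most $r$ decoys. Any candidate later than a decoy is either deleted or itself a decoy. Hence the set $D$ of decoys lies among the latest $m+r$ candidates. By (i), no member of the deleted set can be exchanged for a later candidate outside $D$. Apply Lemma~\ref{lem:scan}(b), in reverse order, to the original matroid with $D$ removed. It shows that the deleted set consists of the first $k$ candidates accepted by the reverse scan that skips $D$. There are $O((m+r)^r)$ choices of $D$, and one scan for each serves all $k$.
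\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:refit}]
Let the changes in the $N$ scores have mean $a$ and mean squared deviation $v$, so that $a^2+v\le\Delta_k^2$. The standard error is a seminorm of the score vector. Hence $T$ changes by at most $|a|+z\sqrt{v/(N-1)}$. By the Cauchy--Schwarz inequality, this is at most $\Delta_k\sqrt{1+z^2/(N-1)}$.
\end{proof}

\section{Additional Technical Details}

\subsection{Attacks that create significance}\label{app:inner}

For $z>0$, we maximize $s(\psihat^I-\psihat)-z\,\se^I$ over feasible $k$-sets by the parametric method for mean--variance objectives \citep{ishii,katoh}. Put $a=z/\sqrt{N(N-1)}$. Let an optimal pooled sample have mean gain $\mu$ and centered sum of squares $Q$.

Suppose that $Q>0$. A centered sum of squares is at most the sum of squares about $\mu$, and $\sqrt V\le(V+Q)/(2\sqrt Q)$ for all $V\ge0$. So the objective at any feasible $k$-set $I$ is at least
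\[
\frac1N\sum_id_i-\frac a{2\sqrt Q}\Big\{Q+\sum_i(d_i-\mu)^2\Big\}
=\text{constant}-\frac a{2\sqrt Q}\sum_{j\in I}(d_j-t)^2,
\]
where $t=\mu+\sqrt Q/(aN)$. Equality holds at the chosen optimum. Every feasible $k$-set minimizing $\sum_{j\in I}(d_j-t)^2$ is therefore optimal. If $Q=0$, the same conclusion holds with $t=\mu$.

A greedy scan in order of increasing $|d_j-t|$ finds such a set. This order changes only at midpoints of pairs of gains, and an order that is valid just to the right of a midpoint is also valid at it. Thus at most $\binom J2+1$ scans solve the problem for all $k$.

\subsection{The running example}\label{app:example}

With the standard error frozen at $1/\sqrt{99}$, the greedy attack succeeds when $(100-k)/(100+k)\le1.96/\sqrt{99}$. The least such $k$ is 68.

Now append $i$ records with score $100$ and $j$ with score $-1$. The scores have sum $S_1=100+100i-j$ and sum of squares $S_2=200+10^4i+j$. The recomputed lower limit is nonpositive exactly when $S_1^2/S_2\le\kappa_N^2$, and $\kappa_N$ increases with $N$.

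For $i=0$ and $j\le68$, the ratio is at least $1024/268>3.82$, whereas $\kappa_{168}^2<3.78$. For $j=69$, it is $961/269<3.58<\kappa_{169}^2$. So the greedy attack needs 69 records.

For $i+j\le5$, we have $\kappa_N^2<3.741$. The ratio exceeds 4 unless $i=1$, and in that case it is at least $196^2/10204>3.76$. So five records never suffice. For $(i,j)=(1,5)$, the ratio is $195^2/10205<3.73<\kappa_{106}^2$, so six do.

\end{document}
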